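\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}

\title{\LARGE\bf On robust stabilization of nonlinear systems with uncertain drift by sampled time-varying feedback laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when one sampled time-varying feedback, tending to zero with the state, locally stabilizes all control-affine systems that are $C^3$-close to a given one and have the same equilibrium. The perturbation may change at the sampling instants. If the control vector fields are independent at the equilibrium, such a feedback exists if and only if a Hautus-type test holds for the fields $f_i$, $[f_i,f_k]$, and $[f_v,[f_v,f_0]]$, where $f_v=\sum v_if_i$. Suppose that the test holds but the linearization is not stabilizable, and put $L(r)=\ln(1/r)/\ln\ln(1/r)$. Then the least control amplitude within distance $r$ of the equilibrium has exact order $\sqrt r\,L(r)$ if the test needs the brackets with the drift, and $\sqrt{rL(r)}$ otherwise. The degree of a trigonometric feedback has to reach $(\frac14-o(1))L(r)$, and the constant $\frac14$ is optimal for small sampling periods under a positive spanning condition. The results are applied to Euler's equations with two torques and to an underwater vehicle.
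\end{abstract}

\section{INTRODUCTION}

Underactuated mechanical systems often have to be stabilized at an equilibrium where the linearization is not stabilizable. The missing directions are then generated by oscillating controls whose amplitude is much larger than the distance to the equilibrium. A small modeling error may let these oscillations act on the state at first order, so robustness becomes a problem of its own.

For controllable driftless systems, continuous time-varying feedback overcomes Brockett's obstruction~\cite{Bro,Coron}, but continuous homogeneous stabilizers can be destroyed by arbitrarily small perturbations~\cite{LMS}. Bennani and Rouchon~\cite{BR} proposed to use periodically updated open-loop controls instead. Morin and Samson~\cite{MS} constructed such controls for all sufficiently regular controllable driftless systems and proved their robustness to errors in the control vector fields; see also~\cite{LO}.

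Less is known for systems with drift,
\begin{equation}\label{sys}
\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x\in D\subset\R^n,\quad f_0(0)=0.
\end{equation}
Robustness to a restricted class of perturbations was obtained in~\cite{LAN} for the extended chained form. For a known model, stabilizers based on quadratic terms were constructed by Coron and Rivas~\cite{CR} and by Zuyev and Grushkovskaya~\cite{ZG}. The latter work uses sampled trigonometric controls and a rank condition with the fields
$$
f_i,\quad [f_i,f_0],\quad [f_i,f_k],\quad [f_i,[f_k,f_0]],\quad [f_i,[f_k,f_l]].
$$
Its assumption~(A2) includes the equalities $[f_0,[f_0,f_k]](0)=0$, which keep the oscillations from acting at first order. For a rigid body, any amount of viscous friction violates them.

This suggests the question studied here: \emph{which of these brackets can still be used if the drift and the control fields are known only approximately, and how large and how oscillatory must the controls become?}

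The answer is given in Section~2. For controls that vanish at the equilibrium, the brackets $[f_i,[f_k,f_l]]$ play no role in the criterion. The brackets $[f_i,f_k]$ and $[f_i,[f_k,f_0]]$ remain usable, but the amplitude $\sqrt r$ used in~\cite{ZG} at distance $r$ has to be multiplied by $\sqrt{L(r)}$ and by $L(r)$, respectively, where
$$
L(r)=\frac{\ln(1/r)}{\ln\ln(1/r)}.
$$
We are not aware of an earlier criterion for this robustness property, or of earlier bounds on its cost. Lower bounds of power type for time-invariant feedback and a known model can be found in~\cite{CJ}. Examples are treated in Section~3.

Several of our tools are classical. The test combines the Hautus condition with Brammer's condition for positive controls~\cite{Bra}. The expansion of solutions rests on Goh's transformation~\cite{Goh}, and its use as an obstruction is in the spirit of~\cite{BM}. The binomial weights in Section~2.1 are borrowed from input shaping~\cite{SS}.

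\subsection{Notations, definitions, and auxiliary results}

Let $D$ be an open ball centered at $0$. A \emph{plant} is a tuple $g=(g_0,\dots,g_m)$ of fields of class $C^3(\overline D;\R^n)$ with $g_0(0)=0$. We fix a plant $f$ and, for $0<\eta\le1$, denote by $\cG_\eta$ the set of plants with $\max_i\|g_i-f_i\|_{C^3}<\eta$. We use the bracket $[X,Y]=DY\,X-DX\,Y$ and put, for $v\in\R^m$,
$$
\begin{gathered}
A_g=Dg_0(0),\qquad B_g=\big(g_1(0)\ \dots\ g_m(0)\big),\\
g_v=\sum_{i=1}^m v_ig_i,\qquad W_g(v)=[g_v,[g_v,g_0]](0).
\end{gathered}
$$
The subscript of $A$, $B$, $W$ is omitted for $g=f$.

Fix a sampling period $\eps>0$ and let $t_j=j\eps$. The Euclidean norm is $\|\cdot\|$, the norms of $L^2(0,\eps)$ and $L^\infty(0,\eps)$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $e_i$ are the coordinate vectors. The letters $c,C$ denote positive constants that may change from line to line. A \emph{trigonometric polynomial of degree at most $K$} is a linear combination of $e^{2\pi{\rm i}kt/\eps}$, $|k|\le K$.

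A \emph{feedback} is a map $h(t,x)\in\R^m$, defined for $x$ near $0$, which is measurable and $\eps$-periodic in $t$. No regularity in $x$ is required. Its \emph{amplitude} is
$$
M_h(r)=\sup_{\|x\|\le r}\|h(\cdot,x)\|_\infty ,
$$
and $h$ is called \emph{small} if $M_h(r)\to0$ as $r\to0$. Following~\cite{ZG}, we work with sampled solutions. A \emph{$\pi_\eps$-solution} for a sequence of plants $g^0,g^1,\dots$ is an absolutely continuous solution of
$$
\dot x=g^j_0(x)+\sum_{i=1}^m h_i(t,x(t_j))\,g^j_i(x),\quad t\in[t_j,t_{j+1}),\qquad x(0)=x^0 .
$$

\begin{definition}\label{d1}
A feedback is \emph{robust} if there is an $\eta>0$ with the following property. For each $\Delta>0$ there is a $\delta>0$ such that, for all sequences in $\cG_\eta$ and all $\|x^0\|<\delta$, the $\pi_\eps$-solution exists for $t\ge0$, satisfies $\|x(t)\|<\Delta$, and tends to $0$.
\end{definition}

\begin{definition}\label{d2}
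A feedback is \emph{exponentially robust for constant plants} if there is an $\eta>0$ with the following property. For each $g\in\cG_\eta$ there are $C_g,\delta_g>0$ and $q_g\in(0,1)$ such that the $\pi_\eps$-solutions for $g^j\equiv g$ and $\|x^0\|<\delta_g$ exist and satisfy $\|x(t_j)\|\le C_gq_g^j\|x^0\|$.
\end{definition}

Let $P_g(x^0,u)$ be the state of the plant $g$ at time $\eps$ under a control $u\in L^\infty(0,\eps;\R^m)$. When a feedback is given, $P_g(x)$ means $P_g(x,h(\cdot,x))$. We put $U(t)=\int_0^tu(s)\,ds$, $E_g(t)=e^{(\eps-t)A_g}$, and
$$
\begin{gathered}
\cL_gu=\int_0^\eps E_gB_gu\,dt,\qquad
\cQ_g(u)=\frac12\int_0^\eps E_g\big([g_U,g_u](0)+W_g(U)\big)\,dt,\\
\mu_0=\|U(\eps)\|+\max_{0\le t\le\eps}\Big\|\int_0^tU\,ds\Big\|,\qquad \mu=\|x^0\|+\mu_0,\\
\sigma=\|x^0\|+\|u\|_\infty,\qquad R=\mu^2+\mu\|U\|_2+\sigma\|U\|_2^2 .
\end{gathered}
$$

\begin{lemma}\label{exp}
For small $\sigma$, uniformly in $g\in\cG_1$, the solution exists on $[0,\eps]$, satisfies $\|x\|_\infty\le C(\|x^0\|+\|U\|_\infty)$, and
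$$
P_g(x^0,u)=e^{\eps A_g}x^0+\cL_gu+\cQ_g(u)+O(R).
$$
\end{lemma}

\begin{lemma}\label{mom}
Let $I\subset\mathbb C$ be a segment of positive length, and let
$$
\Lambda(u)=\max_{\zeta\in I}\Big\|\int_0^\eps e^{\zeta t}u(t)\,dt\Big\|.
$$
\begin{itemize}
\item[(a)] For each $\kappa>0$ there is a $C_\kappa$ such that $\mu_0\le\kappa\|U\|_2+C_\kappa\Lambda(u)$.
\item[(b)] If $s$ is small, $\|u\|_\infty\le1$, and $\Lambda(u)\le s$, then $\|U\|_2\le C\|u\|_2/L(s)+s^{2/3}$.
\item[(c)] If $u$ is a trigonometric polynomial of degree at most $K$, $K\ge1$, then $\|u\|_2\le(CK)^{2K}\Lambda(u)$.
\end{itemize}
\end{lemma}

Both lemmas are proved in the Appendix. The function $L$ enters through Stirling's formula: if $\theta>0$ and $N=\theta L(r)+O(1)$, then
\begin{equation}\label{stir}
C^N=r^{o(1)},\qquad N!=r^{-\theta+o(1)},\qquad N^N=r^{-\theta+o(1)}\qquad\text{as }r\to0 .
\end{equation}

\section{Main results}

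Consider the sets
$$
\begin{gathered}
\Sigma_0=\{\pm f_i(0):1\le i\le m\},\qquad
\Sigma_1=\Sigma_0\cup\{[f_i,f_k](0):1\le i,k\le m\},\\
\Sigma_2=\Sigma_1\cup\{W(v):v\in\R^m\}.
\end{gathered}
$$
Let $0\ne p\in\mathbb C^n$ satisfy $p^\top A=\lambda p^\top$ with ${\rm Re}\,\lambda\ge0$. We call $p$ an \emph{obstruction for $\Sigma_d$} if either $p^\top w=0$ for all $w\in\Sigma_d$, or $p$ is real and $p^\top w\ge0$ for all $w\in\Sigma_d$. For $d=0,1,2$, our condition is
\begin{equation}
\text{there is no obstruction for }\Sigma_d.\tag{$H_d$}
\end{equation}
The sets $\Sigma_0$ and $\Sigma_1$ are symmetric, so an obstruction for either of them annihilates it. In particular, $(H_0)$ means that $(A,B)$ is stabilizable. Put
$$
\rho_0(r)=r,\qquad \rho_1(r)=\sqrt{rL(r)},\qquad \rho_2(r)=\sqrt r\,L(r).
$$
Theorems~\ref{suff} and~\ref{nec} give the following classification for every $\eps>0$.
\begin{center}
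\begin{tabular}{l|l}
System & Small robust feedback\\ \hline
$(H_0)$ holds & exists, with amplitude $O(r)$\\
$(H_1)$ holds, $(H_0)$ fails & exists, optimal order $\sqrt{rL(r)}$\\
$(H_2)$ holds, $(H_1)$ fails & exists, optimal order $\sqrt r\,L(r)$\\
$(H_2)$ fails, ${\rm rank}\,B=m$ & does not exist
\end{tabular}
\end{center}

\subsection{Stabilization of system~\eqref{sys} under condition~$(H_d)$}

Our controls make the sampled system imitate a linear discrete-time system with nonnegative inputs. That system is provided by the next lemma, which is proved in the Appendix.

\begin{lemma}\label{disc}
Let $(H_d)$ hold. There exist nonzero $w_1,\dots,w_J\in\Sigma_d$, distinct $\tau_1,\dots,\tau_J\in(0,\eps)$, continuous functions $0\le a_j(x)\le C\|x\|$, and a Lipschitz function $V$ with $\|x\|\le V(x)\le C\|x\|$, such that
$$
V\Big(e^{\eps A}x+\sum_ja_j(x)z_j\Big)\le V(x)-\tfrac12\|x\|,\qquad z_j=e^{(\eps-\tau_j)A}w_j .
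$$
\end{lemma}

Let $S=\{j:w_j\in\Sigma_0\}$, fix $\theta>\frac12$, and put $\chi_N(r)=\max\{0,1-|N-\theta L(r)|\}$ for $N\in\mathbb N$. For small $r$, these weights sum to one, and at most two consecutive ones are nonzero. We set $h(t,0)=0$ and
\begin{equation}\label{cont}
h(t,x)=\sum_{j\in S}a_j(x)u^j(t)+\sum_{j\notin S}\sum_N\sqrt{a_j(x)\chi_N(\|x\|)}\;\dot U_{jN}(t).
\end{equation}

\begin{lemma}\label{step}
Let $0\le a_j(x)\le C\|x\|$, let $u^j$ be bounded, and let $U_{jN}\in C^1([0,\eps];\R^m)$ vanish at $0$ and $\eps$. Suppose that, as $N\to\infty$ and uniformly in $g\in\cG_1$,
\begin{itemize}
\item[(i)] $\|U_{jN}\|_2=O(1)$, $\|\dot U_{jN}\|_\infty=O(N^2)$, and $\max_t\|\int_0^tU_{jN}\,ds\|\to0$;
\item[(ii)] $\|\cL_g\dot U_{jN}\|\le(C/N)^N$;
\item[(iii)] the symmetric bilinear form of $\cQ_g$ tends to zero on the pairs $\dot U_{jN},\dot U_{j'N'}$ with $(j,N)\ne(j',N')$ and $|N-N'|\le1$.
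\end{itemize}
Then the feedback~\eqref{cont} is small and, uniformly in $g\in\cG_1$,
$$
P_g(x)=e^{\eps A_g}x+\sum_{j\in S}a_j(x)\cL_gu^j+\sum_{j\notin S}a_j(x)\sum_N\chi_N(\|x\|)\cQ_g(\dot U_{jN})+o(\|x\|).
$$
\end{lemma}

\begin{proof}
Let $r=\|x\|$. Only indices $N=\theta L(r)+O(1)$ occur. By~(i), we have $\sigma=O(\sqrt rL(r)^2)$, $\|U\|_2=O(\sqrt r)$, and $\mu=o(\sqrt r)$. Hence $R=o(r)$. By~(ii) and~\eqref{stir}, the oscillating part of~\eqref{cont} contributes at most $r^{1/2+\theta-o(1)}=o(r)$ to $\cL_gu$. The terms of $\cQ_g(u)$ that involve some $u^j$ are $O(r^{3/2}L(r)^2)$, and the other mixed terms are $o(r)$ by~(iii). It remains to apply Lemma~\ref{exp}.
\end{proof}

We now choose the waveforms. Take $\ell>0$ so small that the intervals $[\tau_j,\tau_j+2\ell]$ are disjoint and lie in $(0,\eps)$. If $w_j=\pm f_i(0)$, let $u^j$ be $\pm e_i$ times a continuous nonnegative function with integral one, supported in the $j$-th interval. For $j\notin S$, define the numbers $c_{N\nu}$ by
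\begin{equation}\label{shaper}
c_N(\zeta)=2^{-N}(1-\zeta)^N\sum_{\nu=0}^{2N-1}(-\zeta)^\nu=\sum_{\nu=0}^{3N-1}c_{N\nu}\zeta^\nu .
\end{equation}
Each $|c_{N\nu}|$ is a partial sum of the numbers $2^{-N}\binom Nl$, and the sum is complete for $N\le\nu<2N$. Thus $|c_{N\nu}|\le1$, and $b_N=\sum_\nu c_{N\nu}^2$ lies in $[N,3N]$. Put $\ell_N=\ell/(3N)$. Let $\tau_{jN}=\tau_j$ for even $N$ and $\tau_{jN}=\tau_j+\ell$ for odd $N$, and set
\begin{equation}\label{wave}
U_{jN}(t)=\gamma_{jN}\sum_{\nu=0}^{3N-1}c_{N\nu}\,\beta_j\Big(\frac{t-\tau_{jN}}{\ell_N}-\nu\Big).
\end{equation}
Here $\beta_j$ is built from a smooth function $\varphi$ with compact support in $(0,1)$:
\begin{itemize}
\item if $w_j=[f_i,f_k](0)$, then $\beta_j=\varphi'e_i-\varphi''e_k$ with $\int(\varphi'')^2=1$, and $\gamma_{jN}=b_N^{-1/2}$;
\item otherwise $w_j=W(v)$, and we take $\beta_j=\varphi'v$ with $\int(\varphi')^2=2$, and $\gamma_{jN}=(b_N\ell_N)^{-1/2}$.
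\end{itemize}

\begin{theorem}\label{suff}
Let $(H_d)$ hold for some $d\in\{0,1,2\}$, and let $\eps>0$. For small $\ell$, the feedback \eqref{cont}--\eqref{wave} is continuous, and $M_h(r)=O(\rho_d(r))$. Moreover, there are $\eta,\delta,C>0$ and $q\in(0,1)$ such that, for all sequences in $\cG_\eta$ and all $\|x^0\|<\delta$,
$$
\|x(t_j)\|\le Cq^j\|x^0\|,\qquad \|x(t)\|\le C\|x(t_j)\|^{1/2}\quad\text{for }t\in[t_j,t_{j+1}].
$$
In particular, $h$ satisfies Definitions~\ref{d1} and~\ref{d2}.
\end{theorem}

\begin{proof}
The functions $U_{jN}$ are bounded uniformly in $N$. Their derivatives are $O(\sqrt N)$ for the first type of $w_j$ and $O(N)$ for the second. This gives the bound on $M_h$ and the continuity of $h$ at $x=0$; continuity elsewhere is clear. Since $\beta_j$ has zero mean, (i) holds as well. Condition~(iii) holds because the supports are disjoint. Next,
$$
\cL_g\dot U_{jN}=\gamma_{jN}\,c_N\big(e^{-\ell_NA_g}\big)\int_0^1E_g(\tau_{jN}+\ell_Ns)B_g\beta_j'(s)\,ds .
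$$
As $\|{\rm Id}-e^{-\ell_NA_g}\|\le C/N$, formula~\eqref{shaper} yields~(ii).

Write $U=U_{jN}$. For the first type, the components of $U$ satisfy
$$
\frac12\int(U_i\dot U_k-U_k\dot U_i)\,dt=1,\qquad \int\|U\|\,\|\dot U\|\,dt\le C,\qquad \|U\|_2^2\le C\ell .
$$
For the second type, $U=\phi(t)v$ with $\|\phi\|_2^2=2$, so that $[g_U,g_{\dot U}]=0$. On the $j$-th interval, $E_g(t)=e^{(\eps-\tau_j)A}+O(\ell+\eta)$ for $g\in\cG_\eta$. Therefore
$$
\cL_gu^j=z_j+O(\ell+\eta)\quad(j\in S),\qquad \cQ_g(\dot U_{jN})=z_j+O(\ell+\eta)\quad(j\notin S).
$$
The constants in this paragraph do not depend on $\ell$, $\eta$, or $N$.

Lemmas~\ref{disc} and~\ref{step} now give
$$
V(P_g(x))\le V(x)-\big(\tfrac12-C(\ell+\eta)-o(1)\big)\|x\| .
$$
Fix $\ell$ and $\eta$ with $C(\ell+\eta)<\frac14$. Then $V(P_g(x))\le qV(x)$ with some $q<1$, for all small $x$ and all $g\in\cG_\eta$. This proves the first estimate. The second follows from Lemma~\ref{exp}, since the primitive of $h(\cdot,x)$ is $O(\|x\|^{1/2})$.
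\end{proof}

\subsection{Stabilization of system~\eqref{sys} by trigonometric polynomials}

Suppose now that
\begin{equation}\label{pos}
\text{the vectors $\pm f_i(0)$ and $W(v)$ generate $\R^n$ as a convex cone.}
\end{equation}
This covers all systems of~\cite[Proposition~2]{ZG}. Indeed, assumption~(A2) of that paper gives $W(e_i+e_k)=-W(e_i-e_k)$ for each pair $(i,k)$ in its rank condition. These vectors, together with some of the $f_l(0)$, are the columns of the matrix that is assumed there to be invertible.

\begin{theorem}\label{trig}
Let \eqref{pos} hold, let $\eps$ be small enough, and let $\vartheta>\frac14$. There is a continuous small feedback satisfying Definitions~\ref{d1} and~\ref{d2} such that $h(\cdot,x)$ is a trigonometric polynomial of degree at most $\vartheta L(\|x\|)$ for all small $x\ne0$.
\end{theorem}

\begin{proof}
Express $\pm e_1,\dots,\pm e_n$ as nonnegative combinations of finitely many vectors $w_1,\dots,w_J$ from~\eqref{pos}. Splitting the coordinates of $x$ into positive and negative parts, we obtain continuous functions $0\le a_j(x)\le C\|x\|$, independent of $\eps$, with $\sum_ja_j(x)w_j=-x$.

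We use~\eqref{cont} with $\frac12<\theta<2\vartheta$. If $w_j=\pm f_i(0)$, put $u^j=\pm e_i/\eps$. Otherwise $w_j=W(v_j)$, and we put $U_{jN}=\phi_{jN}v_j$. The real trigonometric polynomials $\phi=\phi_{jN}$ are chosen one after another, in the order of increasing $N$, so that $\|\phi\|_2^2=2$ and
$$
\phi(0)=0,\quad \int_0^\eps t^l\phi\,dt=0\ \ (l<N),\quad \int_0^\eps t^l\phi\psi\,dt=\int_0^\eps t^l\phi\dot\psi\,dt=0\ \ (l<\sqrt N).
$$
Here $l\ge0$ is an integer, and $\psi$ runs over the previously chosen polynomials with second index $N-1$ or $N$. These are $N+O(\sqrt N)$ homogeneous linear conditions. They have a nonzero solution of degree at most $N/2+O(\sqrt N)$, which gives the required bound on the degree of $h$.

The degree bound implies $\|\dot\phi_{jN}\|_\infty=O(N^{3/2})$. The moment conditions imply that $\phi_{jN}\to0$ weakly in $L^2$, so their primitives tend to zero uniformly. Thus (i) holds. Condition~(ii) follows from the identity $\cL_g\dot U=\int E_gA_gB_gU\,dt$ and Taylor's formula of order $N$ for $E_g$. Similarly, with $l=\lceil\sqrt N\rceil$, the integrals $\int E_g\phi\psi\,dt$ and $\int E_g\phi\dot\psi\,dt$ are $O(N^{3/2}C^l/l!)$ and tend to zero. So does $\int E_g\dot\phi\psi\,dt$, by integration by parts. This proves~(iii).

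Finally, $\cL_gu^j$ and $\cQ_g(\dot U_{jN})$ equal $w_j+O(\eps+\eta)$, with constants independent of $\eps\le1$. By Lemma~\ref{step}, $\|P_g(x)\|\le(C(\eps+\eta)+o(1))\|x\|$. Hence $\|P_g(x)\|\le\frac12\|x\|$ for small $\eps$, $\eta$, and $x$. Between the sampling instants the solution is bounded by Lemma~\ref{exp}.
\end{proof}

\subsection{Necessary conditions and lower bounds}

The lower bounds rest on the following observation. A control that has a small effect on \emph{every} nearby plant must have a small Laplace transform on a whole segment. To state it, fix a segment $I$ as in Lemma~\ref{mom} and put
$$
T=\|x^0\|+\Lambda(u)+\|U\|_2^2 .
$$
Since $\|x^0\|$, $\Lambda(u)$, and $\|U\|_2$ are $O(\sigma)$, Lemma~\ref{mom}(a) gives $R\le(C\kappa+C_\kappa\sigma)T$ for each $\kappa\in(0,1)$. Consequently,
\begin{equation}\label{RT}
R=o(T)\quad\text{as }\sigma\to0 .
\end{equation}

\begin{lemma}\label{apr}
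Let $\mathcal O\subset\cG_1$ be open, let $\bar g\in\mathcal O$, and let $p$ be a left eigenvector of $A_{\bar g}$. There are a segment $I$ and a constant $C$ with the following property. If $\sigma$ is small and $|p^\top P_g(x^0,u)|\le s$ for all $g\in\mathcal O$, then $T\le Cs$.
\end{lemma}

\begin{proof}
The expression $\Phi=p^\top(e^{\eps A_g}x^0+\cL_gu+\cQ_g(u))$ depends on $g$ only through
$$
A'=A_g,\qquad B'=B_g,\qquad G'=(Dg_i(0))_{i\ge1},\qquad H'=D^2g_0(0).
$$
For fixed $A'$, it is a polynomial of degree at most three in $(B',G',H')$; see~\eqref{W}. By adding polynomials to $\bar g$, we realize in $\mathcal O$ all values of these data near those of $\bar g$. For such values, $|\Phi|\le s+CR$ by Lemma~\ref{exp}. All norms on the polynomials of degree at most three are equivalent. Hence $|\Phi|\le C(s+R)$ for $A'$ near $A_{\bar g}$ and for $(B',G',H')$ in any fixed bounded set.

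Taking $(B',G',H')=0$, we get $\sup_{A'}|p^\top e^{\eps A'}x^0|\le C(s+R)$. The left-hand side is a norm of $x^0$. Indeed, if it vanishes, then $p^\top e^{\eps A'}x^0=0$ for all real matrices $A'$ by analyticity, and differentiation at $A'=0$ gives $x^0=0$.

Let $\lambda$ be the eigenvalue of $p$, and let $\xi$ be a real unit vector with $p^\top\xi\ne0$. Take $A'=A_{\bar g}+\nu\,{\rm Id}$ with $0\le\nu\le\nu_0$ and $\nu_0$ small, $B'=\xi e_i^\top$, and $G'=0$. Let first $H'=0$ and then $H'(x,x)=\|x\|^2\xi$. For $I=-\lambda-[0,\nu_0]$, summation over $i$ gives
$$
\Lambda(u)+\max_{\zeta\in I}\Big|\int_0^\eps e^{\zeta t}\|U(t)\|^2dt\Big|\le C(s+R).
$$
The second term is at least $c\|U\|_2^2$. This is because the probability measures on $[0,\eps]$ form a weak-$*$ compact set, and none of them has a Laplace transform that vanishes on $I$. Thus $T\le C(s+R)$, and \eqref{RT} completes the proof.
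\end{proof}

\begin{theorem}\label{nec}
Let $\eps>0$, and let $h$ be a small robust feedback.
\begin{itemize}
\item[(a)] If $d\in\{1,2\}$ and $(H_{d-1})$ fails, then $M_h(r)\ge c\rho_d(r)$ for all small $r$.
\item[(b)] If $(H_0)$ fails and each $h(\cdot,x)$ is a trigonometric polynomial of degree $K(x)$, then $\limsup_{x\to0}K(x)/L(\|x\|)\ge\frac14$.
\item[(c)] If ${\rm rank}\,B=m$, then $(H_2)$ holds.
\end{itemize}
The same is true for a small feedback that is exponentially robust for constant plants, except that the bound in~(a) is then asserted only along a sequence $r\to0$.
\end{theorem}

\begin{proof}
Let $p$ be an obstruction for the set in question, with eigenvalue $\lambda$; in~(c) we argue by contradiction. In all cases $p^\top B=0$. For a small $\nu_0>0$, define a plant $g^*\in\cG_\eta$ by
$$
g^*_0(x)=f_0(x)+\nu_0\big(x+Y(x)\big),\qquad g_i^*=f_i\quad(i\ge1).
$$
If ${\rm rank}\,B=m$, let $Y$ be a homogeneous quadratic field with $2Y(Bv)=Df_v(0)Bv$. Then $W_{g^*}=W$ by~\eqref{W}. Otherwise let $Y=0$. In both cases $p^\top E_{g^*}(t)=e^{(\eps-t)(\lambda+\nu_0)}p^\top$ and $p^\top\cL_{g^*}=0$.

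\smallskip\emph{Step 1: test states.} We construct states $x_s\to0$ such that, with $x^0=x_s$, $u=h(\cdot,x_s)$, and a fixed segment $I$,
\begin{equation}\label{test}
T\le Cs,\qquad |p^\top P_{g^*}(x_s)|\le|p^\top e^{\eps A_{g^*}}x_s|-cs .
\end{equation}

Let $h$ satisfy Definition~\ref{d1}, and let $s>0$ be small. Start from a state of norm $O(s)$ with $|p^\top x|=s$. As long as it is possible, choose the next plant in $\cG_\eta$ so that $|p^\top x(t_j)|\ge s$ is preserved. Since all solutions tend to zero, this process stops at a state $x_s$ with
$$
|p^\top P_g(x_s)|<s\le|p^\top x_s|\quad\text{for all }g\in\cG_\eta .
$$
By stability, $x_s\to0$ as $s\to0$, and then $\sigma\to0$ because $h$ is small. Lemma~\ref{apr} gives $T\le Cs$. The second inequality in~\eqref{test} holds with $c=e^{\eps\nu_0}-1$.

Let $h$ satisfy Definition~\ref{d2}. For large integers $k$, the sets
$$
\{g\in\cG_\eta:\ \|P_g(x)\|\le k\|x\|\text{ whenever }\|x\|\le1/k\}
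$$
are relatively closed and cover $\cG_\eta$. By Baire's theorem, one of them contains a nonempty open set. Lemma~\ref{apr}, applied to any plant of that set and any left eigenvector of its matrix, gives
\begin{equation}\label{baire}
T\le C\|x^0\|\quad\text{for all small $x^0$ and }u=h(\cdot,x^0).
\end{equation}
Suppose that $|p^\top P_{g^*}(x)|\ge|p^\top x|-c\|x\|$ for all small $x$. Summing along a solution for $g^*$, we get
$$
|p^\top x^0|\le c\sum_j\|x(t_j)\|\le\frac{c\,C_{g^*}}{1-q_{g^*}}\|x^0\|
$$
for all small $x^0$. This is false if $c$ is small. Hence \eqref{test} holds along a sequence $s=\|x_s\|\to0$.

\smallskip\emph{Step 2: proof of (a) and (b).} By~\eqref{test}, $cs\le\|x_s\|\le Cs$ and $\Lambda(u)\le Cs$. By~\eqref{RT}, $R=o(s)$. Lemma~\ref{exp} and~\eqref{test} therefore give
\begin{equation}\label{Qbig}
|p^\top\cQ_{g^*}(u)|\ge cs .
\end{equation}
Since $\|U\|_2\le\eps\|u\|_2$, it follows that $\|U\|_2\|u\|_2\ge cs$. On the other hand, by Lemma~\ref{mom}(b),
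\begin{equation}\label{poin}
\|U\|_2\le C\|u\|_2/L(s)+Cs^{2/3}.
\end{equation}
Thus $\|u\|_2\ge c\min\{\sqrt{sL(s)},s^{1/3}\}=c\rho_1(s)$ for small $s$. If $p$ annihilates $\Sigma_1$, then \eqref{Qbig} gives $\|U\|_2^2\ge cs$, and \eqref{poin} yields $\|u\|_2\ge c\rho_2(s)$. This proves~(a).

If $K(x_s)\le\vartheta L(s)$ with $\vartheta>0$, then Lemma~\ref{mom}(c) and~\eqref{stir} give
$$
c\sqrt s\le\|u\|_2\le s^{1-2\vartheta-o(1)}.
$$
For $\vartheta<\frac14$ and small $s$ this is impossible, which proves~(b).

\smallskip\emph{Step 3: proof of (c).} If $p$ annihilates $\Sigma_2$, then $p^\top\cQ_{g^*}=0$, contrary to~\eqref{Qbig}. It remains to exclude a real unit vector $p$ with $\lambda\ge0$ that annihilates $\Sigma_1$ and satisfies $p^\top W(v)\ge0$ for all $v$.

Under Definition~\ref{d2}, Lemma~\ref{exp}, \eqref{RT}, and~\eqref{baire} give
$$
p^\top P_f(x)\ge e^{\eps\lambda}p^\top x-o(\|x\|).
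$$
Multiply this inequality at $x=x(t_j)$ by $e^{-(j+1)\eps\lambda}$ and sum along a solution for $f$. We get $p^\top x^0\le o(\|x^0\|)$, which fails for small positive multiples of $p$.

Under Definition~\ref{d1}, we show that for every small $x^0$ with $p^\top x^0>0$ there is a $g\in\cG_\eta$ with $p^\top P_g(x^0)>p^\top x^0$. By stability, such plants can then be chosen forever along a solution that starts close to $0$. That solution does not tend to zero, which is the required contradiction.

Suppose, on the contrary, that $p^\top P_g(x^0)\le p^\top x^0$ for all $g\in\cG_\eta$. Adding $\nu_0\|x\|^2p$ to the drift of $g^*$, we obtain a plant with $p^\top W_g(v)\ge2\nu_0\|Bv\|^2\ge c\|v\|^2$. For this plant, Lemma~\ref{exp} gives
\begin{equation}\label{one}
p^\top x^0+\|U\|_2^2\le CR .
\end{equation}
Put $b=\sigma(\mu+\|U\|_2)$. Both $R$ and $\cQ_g(u)$ are $O(b)$, and so is $p^\top x^0$ by~\eqref{one}. Hence
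\begin{equation}\label{lin}
p^\top e^{\eps A_g}x^0+p^\top\cL_gu\le Cb\quad\text{for all }g\in\cG_\eta .
\end{equation}
Take $A_g=A+\nu\,{\rm Id}$, $0\le\nu\le\nu_0$, and $B_g=B\pm\nu_0pe_i^\top$. The first term in~\eqref{lin} is then positive, so $\Lambda(u)\le Cb$ for $I=-\lambda-[0,\nu_0]$. By Lemma~\ref{mom}(a),
\begin{equation}\label{mu0}
\mu_0\le\kappa\|U\|_2+C_\kappa b .
\end{equation}

We also need the inequality
\begin{equation}\label{half}
\sup_{g\in\cG_\eta}p^\top e^{\eps A_g}x\ge c\|x\|\quad\text{whenever }p^\top x\ge0 .
\end{equation}
By compactness, it suffices to check that the supremum is positive for each such $x\ne0$. If $p^\top x>0$, take $g=f$. If $p^\top x=0$, take $A_g=A+p(\nu p+\xi)^\top$ with small $\nu\in\R$ and $\xi\in\R^n$. At $\xi=0$ the quantity $p^\top e^{\eps A_g}x$ vanishes, and its gradient in $\xi$ is $\int_0^\eps e^{(\eps-t)(\lambda+\nu)}e^{tA}x\,dt$. This is a nonzero entire function of $\nu$, so positive values are attained. This proves~\eqref{half}.

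Two integrations by parts give $\|\cL_gu\|\le C\mu_0$. Hence \eqref{lin} and~\eqref{half} yield $\|x^0\|\le C(\mu_0+b)$. Together with~\eqref{mu0}, this gives
$$
\mu\le C\kappa\|U\|_2+C_\kappa\sigma(\mu+\|U\|_2)\quad\text{for each }\kappa>0 .
$$
Therefore $\mu=o(\|U\|_2)$ and $R=o(\|U\|_2^2)$ as $\sigma\to0$. For small $x^0$, inequality~\eqref{one} then forces $p^\top x^0\le0$, a contradiction.
\end{proof}

\begin{remark}
The functional $\Lambda$ is a norm on every finite-dimensional space of controls, while Step~2 gives $\|u\|_2/\Lambda(u)\to\infty$. So if $(H_0)$ fails, no small feedback $\sum_{k=1}^Ka_k(x)\phi_k(t)$ with fixed bounded functions $\phi_k$ satisfies either definition, whatever the coefficients $a_k$ are.
\end{remark}

\begin{remark}
Theorem~\ref{nec} concerns memoryless sampled feedback with a fixed period. For constant plants, its proof uses the estimate of Definition~\ref{d2}. We do not know whether the conclusions persist if each constant plant is only required to be asymptotically stable.
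\end{remark}

\section{EXAMPLES}

\subsection{Robust stabilization of a rotating rigid body}

Euler's equations with two torques read
\begin{equation}\label{euler}
\dot x_1=\alpha_1x_2x_3+u_1,\quad \dot x_2=\alpha_2x_1x_3+u_2,\quad \dot x_3=\alpha_3x_1x_2,\qquad\alpha_3\ne0 .
\end{equation}
The controls proposed in~\cite{ZG} are
$$
u=\binom{a_1}{a_2}+\frac{4\pi\sqrt{|a|}}{\eps}\cos(\omega t)\binom{1}{{\rm sign}\,a},\qquad (a_1,a_2,2\alpha_3a)^\top=-\gamma x-f_0(x),
$$
where $\omega=2\pi/\eps$ and $\gamma>0$. Let us add friction and tilt one thruster: $g_0=f_0-\nu x$, $g_1=e_1+\nu e_3$, $g_2=e_2$, with a small $\nu>0$. By Lemma~\ref{exp},
$$
P_g(x)=\frac{4\pi\nu(1-e^{-\nu\eps})}{\eps(\nu^2+\omega^2)}\sqrt{|a(x)|}\,\big(1,\ {\rm sign}\,a(x),\ \nu\big)^\top+O(\|x\|).
$$
For small $x$ in the cone $|x_3|\ge\nu\|x\|/2$, we have $|a(x)|\ge c\|x\|$. Hence $P_g(x)$ lies in the same cone, and $\|P_g(x)\|\ge2\|x\|$. Thus, for all $\gamma$ and $\eps$, an arbitrarily small constant perturbation makes the origin unstable for $\pi_\eps$-solutions. This does not contradict~\cite{ZG}, where the model is assumed exact.

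For system~\eqref{euler} we have $A=0$, $[f_1,f_2]=0$, and $W(v)=2\alpha_3v_1v_2e_3$. So $(H_1)$ fails, while $(H_2)$ and~\eqref{pos} hold. The optimal order of a robust feedback is therefore $\sqrt r\,L(r)$.

In this case the trigonometric design can be written in closed form. Let $\phi_K$ be the positive multiple of
$$
\frac{d^{2K-1}}{dt^{2K-1}}\sin^{2K}\frac{\pi t}{\eps}
$$
with $\|\phi_K\|_2=1$. For any $\vartheta>\frac14$, put $h(t,0)=0$ and
\begin{equation}\label{eulerfb}
h(t,x)=-\frac1\eps\binom{x_1}{x_2}+\sqrt{\Big|\frac{x_3}{\alpha_3}\Big|}\;\dot\phi_K(t)\binom{1}{-{\rm sign}(\alpha_3x_3)},\qquad K=\lceil\vartheta L(\|x\|)\rceil .
\end{equation}
The polynomial $\phi_K$ has degree $K$, vanishes at $0$ and $\eps$, and is orthogonal to $t^l$ for $l<2K-1$. Hence the estimates in the proofs of Lemma~\ref{step} and Theorem~\ref{trig} apply with the single index $N=2K-1$ and $\theta=2\vartheta$. On the oscillating part of~\eqref{eulerfb}, $\cQ_f$ equals $-x_3e_3$. It follows that $\|P_g(x)\|\le(C\eta+o(1))\|x\|$ for $g\in\cG_\eta$.

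Thus the piecewise continuous feedback~\eqref{eulerfb} satisfies both definitions for every $\eps>0$. By Theorem~\ref{nec}(b), it satisfies neither if $0<\vartheta<\frac14$. Note that $\dot\phi_1$ is a multiple of $\cos\omega t$, which is the waveform of~\cite{ZG}.

The same optimal order holds for the stabilization of the full attitude. In local attitude coordinates $\xi\in\R^3$, one adds the equation $\dot\xi=x+O(\|\xi\|\|x\|)$ to~\eqref{euler}. The only left eigenvectors of $A$ that annihilate $B$ are then the multiples of the covector $dx_3$. For $p^\top=dx_3$, the form $p^\top W(v)=2\alpha_3v_1v_2$ takes both signs. So $(H_2)$ holds and $(H_1)$ fails.

\subsection{Robust stabilization of an underwater vehicle}

Consider the kinematic model used in~\cite{ZG}, with position $(x_1,x_2,x_3)$ and Euler angles $(x_4,x_5,x_6)$. The surge velocity and the three angular velocities act through the fields
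$$
\begin{aligned}
f_1&=(\cos x_5\cos x_6,\ \cos x_5\sin x_6,\ -\sin x_5,\ 0,\ 0,\ 0)^\top,\qquad f_2=e_4,\\
f_3&=(0,\ 0,\ 0,\ \sin x_4\tan x_5,\ \cos x_4,\ \sin x_4\sec x_5)^\top,\\
f_4&=(0,\ 0,\ 0,\ \cos x_4\tan x_5,\ -\sin x_4,\ \cos x_4\sec x_5)^\top .
\end{aligned}
$$
We take the nominal drift to be zero, so that the origin is an equilibrium. Then $A=0$ and $W=0$. At the origin, $f_1,\dots,f_4$ equal $e_1,e_4,e_5,e_6$. Moreover,
$$
[f_1,f_2]=0,\qquad [f_2,f_3]=f_4,\qquad [f_1,f_3](0)=e_3,\qquad [f_1,f_4](0)=-e_2 .
$$

If all four velocities are controlled, then $(H_1)$ holds and $(H_0)$ fails. The optimal order of a robust feedback is $\sqrt{rL(r)}$.

If only $f_1,f_2,f_3$ are available, the vehicle is still controllable, because $[f_1,[f_2,f_3]](0)=-e_2$. The method of~\cite{MS} then gives stabilizers that tolerate errors in the control fields. However, $p=e_2$ is an obstruction for $\Sigma_2$. By Theorem~\ref{nec}(c), no small feedback satisfies Definition~\ref{d1} or~\ref{d2}, both of which allow errors in the drift as well.

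\section*{APPENDIX}

\begin{proof}[Proof of Lemma~\ref{exp}]
In this proof we write $A,B,E$ for $A_g,B_g,E_g$, and put $H=D^2g_0(0)$, $G_v=Dg_v(0)$. Direct differentiation gives
\begin{equation}\label{W}
\begin{gathered}
{}[g_v,g_{v'}](0)=G_{v'}Bv-G_vBv',\\
W_g(v)=H(Bv,Bv)+AG_vBv-2G_vABv .
\end{gathered}
\end{equation}
By Gronwall's inequality, the solution exists and is $O(\sigma)$ for small $\sigma$. The function $y=x-BU$ satisfies $y(0)=x^0$ and
$$
\dot y=ABU+Ay+O\big(\sigma(\|U\|+\|y\|)\big).
$$
Hence $\|y\|_\infty\le C(\mu+\sigma\|U\|_2)$. This gives the bound on $\|x\|_\infty$. It also shows that $\sigma\|x\|_2^2$ and $\|y\|_\infty(\mu+\|U\|_2+\|y\|_\infty)$ are $O(R)$. Taylor's formula and variation of constants now yield
$$
x(\eps)=e^{\eps A}x^0+\cL_gu+\int_0^\eps E\big(\tfrac12H(BU,BU)+G_uBU+G_uy\big)\,dt+O(R).
$$
We have $2G_uBU=\frac d{dt}(G_UBU)+[g_U,g_u](0)$ and $\dot E=-EA$. Integration by parts gives
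$$
\begin{aligned}
\int_0^\eps EG_uBU\,dt&=\frac12\int_0^\eps E\big(AG_UBU+[g_U,g_u](0)\big)\,dt+O(\mu^2),\\
\int_0^\eps EG_uy\,dt&=G_{U(\eps)}y(\eps)+\int_0^\eps E(AG_Uy-G_U\dot y)\,dt\\
&=-\int_0^\eps EG_UABU\,dt+O(R).
\end{aligned}
$$
Adding these terms and using~\eqref{W}, we obtain the expansion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{mom}]
Put $F(\zeta)=\int_0^\eps e^{\zeta t}u\,dt=e^{\zeta\eps}U(\eps)-\zeta\int_0^\eps e^{\zeta t}U\,dt$.

(a) If the claim is false, there are controls $u^k$ with $\mu_0=1$, $\|U^k\|_2\le1/\kappa$, and $\Lambda(u^k)\to0$. Along a subsequence, $U^k(\eps)\to\xi$ and $U^k\to U$ weakly in $L^2$. The entire function $e^{\zeta\eps}\xi-\zeta\int e^{\zeta t}U\,dt$ vanishes on $I$, hence everywhere. Setting $\zeta=0$ gives $\xi=0$, and then $U=0$. The primitives of $U^k$ therefore tend to zero uniformly, which contradicts $\mu_0=1$.

(b) Divide $I$ into $M$ equal parts, and prescribe values of norm at most $s$ at the $M+1$ nodes. Their $k$-th divided differences at consecutive nodes are at most $s(2M/|I|)^k/k!$. By Newton's formula, the interpolation polynomial $P$ satisfies
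\begin{equation}\label{newton}
\|P(\zeta)\|\le s\big(C(1+|\zeta|)\big)^M,\qquad\zeta\in\mathbb C .
\end{equation}
On a fixed disc containing $I$ and the unit disc, $\|F^{(M+1)}\|\le C^M$. By the Hermite--Genocchi formula, the error of interpolating $F$ is at most $C^M/M!$ there. Taking $M=\lceil L(s)\rceil$ and using~\eqref{stir}, we get $\|F(\zeta)\|\le s^{1-o(1)}$ for $|\zeta|\le1$. Cauchy's inequalities give $\|\int t^ku\,dt\|\le k!\,s^{1-o(1)}$ for all $k\ge0$. Also,
$$
\int_0^\eps t^kU\,dt=\int_0^\eps\frac{\eps^{k+1}-t^{k+1}}{k+1}\,u\,dt .
$$

Let $N=\lceil L(s)/4\rceil$, and let $\widehat U_k$ be the coefficients of $U$ with respect to the orthonormal Legendre polynomials on $[0,\eps]$. For $k<N$, the monomial coefficients of these polynomials are at most $C^N$. Hence
$$
\Big(\sum_{k<N}\|\widehat U_k\|^2\Big)^{1/2}\le C^NN!\,s^{1-o(1)}=s^{3/4-o(1)}\le s^{2/3}.
$$
The derivatives of the Legendre polynomials are orthogonal with weight $t(\eps-t)$ and have squared norms $k(k+1)$. Bessel's inequality gives
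$$
N^2\sum_{k\ge N}\|\widehat U_k\|^2\le\sum_kk(k+1)\|\widehat U_k\|^2\le\int_0^\eps t(\eps-t)\|u\|^2dt\le\frac{\eps^2}4\|u\|_2^2 .
$$
These two estimates prove~(b).

(c) Let $u=\sum_{|k|\le K}\hat u_ke^{{\rm i}k\omega t}$, $\omega=2\pi/\eps$. Then $F=(e^{\zeta\eps}-1)P/Z$, where
$$
Z(\zeta)=\prod_{|k|\le K}(\zeta+{\rm i}k\omega),\qquad P(\zeta)=\sum_{|k|\le K}\hat u_k\frac{Z(\zeta)}{\zeta+{\rm i}k\omega},\qquad\deg P\le2K .
$$
On a fixed subsegment of $I$ where $e^{\zeta\eps}\ne1$, we have $\|P\|\le C^K(K!)^2\Lambda(u)$. Applying~\eqref{newton} to this subsegment with $M=2K$, we get
$$
\omega^{2K}(K-k)!\,(K+k)!\,\|\hat u_k\|=\|P(-{\rm i}k\omega)\|\le(CK)^{2K}(K!)^2\Lambda(u).
$$
Since $(K-k)!\,(K+k)!\ge(K!)^2$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{disc}]
Let $X^s$ be the stable subspace of $A$. Let $\mathcal C$ be the convex cone generated by $X^s$ and the vectors $e^{tA}w$ with $t\ge0$, $w\in\Sigma_d$. We first show that $\mathcal C=\R^n$.

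Otherwise, the dual cone $\mathcal C^*=\{p\in\R^n:p^\top x\ge0\text{ for all }x\in\mathcal C\}$ is nonzero. It is closed, orthogonal to $X^s$, and invariant under $e^{tA^\top}$ for $t\ge0$. If the invariant subspace $\mathcal C^*\cap(-\mathcal C^*)$ is nonzero, its complexification contains an eigenvector of $A^\top$, and this eigenvector annihilates $\Sigma_d$. If that subspace is zero, we use the Perron--Frobenius theorem for cones: a linear map that preserves a nonzero closed convex pointed cone has an eigenvector in it. A limit point, as $t\downarrow0$, of unit eigenvectors of $e^{tA^\top}$ in $\mathcal C^*$ is a real eigenvector of $A^\top$, and it is nonnegative on $\Sigma_d$. In both cases, orthogonality to $X^s$ gives ${\rm Re}\,\lambda\ge0$. This contradicts~$(H_d)$.

Thus $\R^n$ is generated as a cone by $X^s$ and finitely many nonzero vectors $e^{tA}w$. This property persists under small changes of the times $t$. We may therefore write these vectors as $e^{k_j\eps A}z_j$, with integers $k_j\ge0$ and with $z_j$ as in the statement, the $\tau_j\in(0,\eps)$ being distinct. It follows that every state of the system
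$$
x^{k+1}=e^{\eps A}x^k+\sum_ja_j^kz_j,\qquad a_j^k\ge0,
$$
can be steered into $X^s$ in finitely many steps.

Let $V(x)$ be the infimum of $\sum_{k\ge0}\|x^k\|$ over all trajectories of this system with $x^0=x$. The function $V$ is finite, convex, and positively homogeneous, so it is Lipschitz. It satisfies $\|x\|\le V(x)\le C\|x\|$ and
$$
\inf_{a_j\ge0}V\Big(e^{\eps A}x+\sum_ja_jz_j\Big)=V(x)-\|x\|.
$$
Near each point of the unit sphere, the required inequality therefore holds with constant coefficients $a_j\ge0$. By the convexity of $V$, these local choices can be combined by a partition of unity on the sphere. It remains to extend the resulting functions $a_j$ by positive homogeneity.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BM} K.~Beauchard and F.~Marbach, Quadratic obstructions to small-time local controllability for scalar-input systems, \emph{J. Differential Equations} 264 (2018), 3704--3774.

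\bibitem{BR} M.~K.~Bennani and P.~Rouchon, Robust stabilization of flat and chained systems, \emph{Proc. European Control Conference}, 1995.

\bibitem{Bra} R.~F.~Brammer, Controllability in linear autonomous systems with positive controllers, \emph{SIAM J. Control} 10 (1972), 339--353.

\bibitem{Bro} R.~W.~Brockett, Asymptotic stability and feedback stabilization, in \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983, 181--191.

\bibitem{CJ} B.~Christopherson and F.~Jafari, Brockett openness profiles and gain-limited feedback stabilization, arXiv:2602.17847, 2026.

\bibitem{Coron} J.-M.~Coron, \emph{Control and Nonlinearity}, AMS, 2007.

\bibitem{CR} J.-M.~Coron and I.~Rivas, Quadratic approximation and time-varying feedback laws, \emph{SIAM J. Control Optim.} 55 (2017), 3726--3749.

\bibitem{Goh} B.~S.~Goh, Necessary conditions for singular extremals involving multiple control variables, \emph{SIAM J. Control} 4 (1966), 716--731.

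\bibitem{LAN} D.~A.~Liz\'arraga, N.~P.~I.~Aneke, and H.~Nijmeijer, Robust point stabilization of underactuated mechanical systems via the extended chained form, \emph{SIAM J. Control Optim.} 42 (2004), 2172--2199.

\bibitem{LMS} D.~A.~Liz\'arraga, P.~Morin, and C.~Samson, Non-robustness of continuous homogeneous stabilizers for affine control systems, \emph{Proc. 38th IEEE Conference on Decision and Control}, 1999.

\bibitem{LO} P.~Lucibello and G.~Oriolo, Robust stabilization via iterative state steering with an application to chained-form systems, \emph{Automatica} 37 (2001), 71--79.

\bibitem{MS} P.~Morin and C.~Samson, Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics, \emph{ESAIM Control Optim. Calc. Var.} 4 (1999), 1--35.

\bibitem{SS} N.~C.~Singer and W.~P.~Seering, Preshaping command inputs to reduce system vibration, \emph{J. Dyn. Syst. Meas. Control} 112 (1990), 76--82.

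\bibitem{ZG} A.~Zuyev and V.~Grushkovskaya, On stabilization of nonlinear systems with drift by time-varying feedback laws, arXiv:1904.10219, 2019.

\end{thebibliography}
\end{document}
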